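# Selfish Players Do Better Without Collision Sensing in Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous multi-player bandits, $M$ players share $K$ arms, each player has her own arm means, and colliding players earn nothing. Boursier and Perchet (2020) showed that selfish players cannot be led to the optimal assignment. They asked whether robust algorithms exist without collision observations, and whether they exist for arbitrarily different means.

We show that, for Bernoulli rewards, losing the collision indicator is an advantage. When it is observed, no $o(T)$-Nash equilibrium can guarantee more than a fraction $1/M$ of the optimal assignment. When players only sense the quality of the pulled arm and their own reward, we construct an $o(T)$-Nash equilibrium that collects a fraction $1-1/e$, for any $M\ge3$ and with no bound on heterogeneity. On almost every instance, the learning cost and the gain from deviating are nearly logarithmic. The reason is that such a player detects collisions on an arm at a rate equal to her mean, so the others can check that she does not overstate it. The algorithm uses no trusted party, shared randomness or punishment.

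## 1. Introduction

In a multi-player bandit, $M$ players repeatedly choose among $K\ge M$ arms of unknown qualities. Players who choose the same arm *collide* and earn nothing. The model comes from cognitive radio, where arms are channels and a reward is a successful transmission (see Boursier and Perchet, 2024). Since devices have different locations, the mean of an arm generally depends on the player. Cooperative players can nevertheless learn the assignment with the largest total reward (Bistritz and Leshem, 2018; Boursier et al., 2020).

A device has little reason to follow a protocol that goes against its interest. Boursier and Perchet (2020) therefore required the protocol to be an approximate Nash equilibrium. They proved that this rules out the optimal assignment, because a player can behave as if she had other means. They took Random Serial Dictatorship (RSD) as a benchmark instead. They reached it when collisions are observed and the players' means are close to each other, and left the removal of each restriction open. RSD, however, may collect only a fraction $1/M$ of the optimum.

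Later work on incentives has studied shareable arms (Xu et al., 2023), information sharing (Barnea et al., 2026), and one-shot allocation games with known parameters (Arroues-Paykin et al., 2026). Another line considers external attackers (Mahesh et al., 2022; Magesh and Veeravalli, 2025). To our knowledge, no equilibrium learning algorithm is known to secure a constant fraction of the optimal heterogeneous assignment.

We show that the obstacle is the collision indicator itself. A player who always sees collisions can simulate any vector of means. Under *statistic sensing*, she sees a collision only in rounds where her channel is good. She can then imitate a worse channel, but not a better one. This changes what an equilibrium can guarantee:

| Feedback | Best guaranteed fraction of the optimal assignment |
|---|---|
| Collisions observed | at most $1/M$ |
| Statistic sensing | at least $1-1/e\approx0.63$, at most $\sqrt2-1/2\approx0.91$ |

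Several ingredients come from other fields. Mechanism design with partial verification goes back to Green and Laffont (1986). Dughmi and Ghosh (2010) showed that greedy matching is truthful when values are public and agents can only misreport compatibilities. Our allocation rule is a discrete version of the weighted Ranking algorithm of Tang et al. (2020), to whom the ratio $1-1/e$ is due. Kim and Hu (2010) proposed that a trusted base station challenge users who report their channel quality. We also use radio resource testing (Newsome et al., 2004; Gilbert et al., 2014) and randomized consensus in the style of Ben-Or (1983).

Section 2 states the problem. Section 3 presents the algorithm and its guarantees, which are proved in the appendix. Section 4 proves the two upper bounds in the table.

Our main contribution is the positive result, and the separation it yields. It shows that anonymous players can exchange and verify their means through partially observed collisions alone, while one of them may lie, jam, or impersonate the others. In particular, both restrictions above can be removed at once, with a worst-case guarantee that exceeds that of RSD by a factor of order $M$.

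## 2. Problem statement

### 2.1 Model

Throughout, $3\le M\le K$. The variables $X^j_k(t)\sim\mathrm{Bernoulli}(\mu^j_k)$ are independent over players $j$, arms $k$ and rounds $t\in[T]$. Players act simultaneously. Player $j$ pulls an arm $\pi^j(t)$ and receives
$$r^j(t)=X^j_{\pi^j(t)}(t)\,\big(1-\eta_{\pi^j(t)}(t)\big),$$
where $\eta_k(t)=1$ if at least two players pull $k$, and $\eta_k(t)=0$ otherwise. We compare two kinds of feedback on the pulled arm.

- **Full sensing:** the player observes $X$ and $\eta$.
- **Statistic sensing:** the player observes $X$ and $r$. She thus learns $\eta$ only when $X=1$.

Players know $K$ and $T$, start together and have private randomness. They have no identifiers and no other way to communicate.

Let $\mathcal I$ be the set of matrices $\mu\in(0,1]^{M\times K}$ in which each row $\mu^j$ has distinct entries. The value of the optimal assignment is
$$U^*(\mu)=\max_{\pi\text{ injective}}\sum_j\mu^j_{\pi(j)}.$$

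### 2.2 Selfish players and efficiency

Let $\mathrm{Rew}^j_T(s)$ be the expected total reward of player $j$ under the strategy profile $s$, and let $W_T(s)=\sum_j\mathrm{Rew}^j_T(s)$. The profile is an *$\varepsilon$-Nash equilibrium* on $\mu$ if
$$\mathrm{Rew}^j_T(s',s_{-j})\le \mathrm{Rew}^j_T(s)+\varepsilon\qquad\text{for all players } j\text{ and strategies }s'.$$
The deviation $s'$ may depend on $M$ and on the whole matrix $\mu$. It receives the same kind of feedback as the other players.

**Definition 1.** A sequence of profiles $(s_T)$, not depending on $\mu$, is *robust* if on every $\mu\in\mathcal I$ the profile $s_T$ is an $\varepsilon_T(\mu)$-Nash equilibrium with $\varepsilon_T(\mu)=o(T)$. Its *efficiency* is
$$\inf_{\mu\in\mathcal I}\ \liminf_{T\to\infty}\frac{W_T(s_T)}{T\,U^*(\mu)}.$$

In the analysis we single out one player $d$, the *deviator*, whose strategy is arbitrary. The other $M-1$ players follow the algorithm and are called *cooperative*. They do not know who $d$ is.

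### 2.3 Limits of existing approaches

**Rankings are not enough.** Suppose everybody prefers the same arm, but only one player has a large mean on it. RSD gives it to her a fraction $1/M$ of the time. An efficient algorithm must use the values of the means, and then every player wants to exaggerate hers.

**Collective punishment is not enough.** The punishment of Boursier and Perchet (2020) holds a player below the average of her $M$ best means. An efficient assignment may give some player much less than this, so she may prefer to trigger the punishment. We will instead make communication succeed despite interference.

## 3. Statistic sensing setting

### 3.1 Description of Certified-Greedy

The algorithm has two parameters: a resolution $\delta=2^{-b}$ with integer $b\ge2$, and a number $n\ge1$ of priority levels. Appendix A gives the complete protocols.

> **Algorithm 1: Certified-Greedy**
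>
> 1. `Initialize`: estimate $M$, obtain a rank, and round one's estimated means to a *report* $\nu^j\in\{0,\delta,\dots,1-\delta\}^K$. The pair (rank, report) is the player's *word*.
> 2. `Broadcast`: build a common list of words.
> 3. `Certify`: delete from the list any word that overstates a mean.
> 4. Until round $T$, cycle through the greedy assignments of Section 3.1.3.

#### 3.1.1 Communication phase

Call a reward of $1$ a *success*. A success proves that the player was alone, so the deviator can make a free arm look occupied, but never the reverse. Moreover, she cannot occupy two arms at once.

Words are revealed one bit at a time. For each pair of candidate prefixes, the two owners must occupy two different arms simultaneously. The deviator can therefore keep at most one candidate alive, and she cannot remove anyone else's. She might still convince some players and not others, so every decision goes through a consensus protocol.

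#### 3.1.2 Certification phase

To check the report of a *prover* on arm $k$, a *verifier* visits $k$ at secret random times while the prover listens there. One round later, the prover signals whether she noticed a visit. Her answer can depend on the visit only when her channel was good. The correlation between visits and answers is therefore limited by her true mean.

Two attacks remain. A dishonest prover could locate the verifier by listening on another arm, and a third player could jam the test of an honest prover. Both are handled by a *witness*, who sits on an arm $a\ne k$. The verifier pulls $a$ whenever she does not pull $k$.

- If the prover is the deviator, the witness is cooperative. Arm $a$ is always occupied, so the verifier's position can be seen only from arm $k$.
- If the witness is the deviator, she must leave $a$ in order to jam. The verifier notices this and concludes that the prover is cooperative.

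Every third player serves as witness in turn, and one passed test is enough.

#### 3.1.3 Exploitation phase

Define the multipliers
$$c_i=1-(1+1/n)^{-i},\qquad i=0,\dots,n.$$
Given a matrix $\nu$ and levels $y\in[n]^M$, the *score* of the pair $(j,k)$ is $c_{y_j}\nu^j_k$. The *greedy assignment* $G_y(\nu)$ scans all pairs by decreasing score, breaking ties in a fixed order. It selects a pair whenever its player and its arm are both still free. We write $G_y(\nu)_j$ for the arm given to $j$.

The players cycle through all $y\in[n]^M$, one per round. The $i$-th word of the list, in lexicographic order, gets level $y_i$. Each player pulls the arm assigned to her word and ignores all further feedback.

### 3.2 Theoretical results

Steps 1–3 provide what would otherwise require a trusted authority.

**Proposition 1.** *Assume that all means are at least $\delta$. There is a deterministic time*
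$$T_0=\mathcal O\big(K^5\delta^{-4}\log(KT/\delta)\big)$$
*such that, for any strategy of the deviator $d$, the following holds with probability at least $1-\frac1{KT}$.*

1. *All cooperative players finish step 3 at round $T_0$, with distinct ranks and the same list.*
2. *The list contains the word of every cooperative player $j$, and $\mu^j_k-2\delta\le\nu^j_k\le\mu^j_k+\delta$ for all $k$.*
3. *The list contains at most one other word. Its report satisfies $\nu_k\le\mu^d_k+4\delta$ for all $k$.*

Call $y\in[n]^M$ *ambiguous* if two distinct pairs have true scores $c_{y_j}\mu^j_k$ within $6\delta$ of each other. Let $\theta(\mu)$ be the proportion of ambiguous vectors. The target reward of player $j$ is
$$\bar u_j(\mu)=n^{-M}\sum_{y}\mu^j_{G_y(\mu)_j}.$$

**Theorem 1.** *Assume that all means are at least $\delta$, and set $\varepsilon=T_0+n^M+\theta(\mu)T+2$. Let $s$ be the profile in which everybody plays Certified-Greedy.*

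1. *The profile $s$ is an $\varepsilon$-Nash equilibrium.*
2. *Every player has $\mathrm{Rew}^j_T(s)\ge T\bar u_j(\mu)-\varepsilon$, and*
$$W_T(s)\ge\Big(1-\big(1+\tfrac1n\big)^{-n}\Big)\,T\,U^*(\mu)-M\varepsilon .$$
3. *Whatever one player does, the total expected reward of the others is at least*
$$\big(c_nU^*(\mu)-3-3M\delta\big)T-M(T_0+n^M+1).$$

For $n=1$, the target is the stable matching studied by Leshem et al. (2012), and the guaranteed fraction is $1/2$. If the means are also pairwise more than $12\delta$ apart, then $\theta(\mu)=0$. The gain from deviating and each player's regret against that matching are then $\mathcal O(K^5\delta^{-4}\log(KT/\delta))$.

The third point shows that even a pure jammer cannot make the system collapse, as she can under a grim trigger strategy.

No prior knowledge of the instance is needed if the parameters vary slowly with $T$.

**Theorem 2.** *Let $f(T)\to\infty$ arbitrarily slowly. There is a choice of $(n,\delta)$, depending only on $K$ and $T$, for which Certified-Greedy is robust and has efficiency at least $1-1/e$ for all $3\le M\le K$. Moreover, for Lebesgue-almost every $\mu$, Theorem 1 holds with $\varepsilon=\mathcal O(f(T)\log T)$ as $T\to\infty$.*

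Proposition 1 is proved in Appendix B, and both theorems in Appendix C.

## 4. On the limits of robust algorithms

This section transfers bounds from mechanism design to bandits, through the imitation argument of Boursier and Perchet (2020, Theorem 4). What matters is which imitations each kind of feedback allows.

Fix a robust algorithm and finitely many instances. Along a subsequence of horizons, all the limits
$$x^j_k(\mu)=\lim\tfrac1T\,\mathbb E\,\#\{t: j\text{ is alone on }k\}$$
exist. The rows and columns of $x(\mu)$ sum to at most $1$. The limiting average reward of $j$ is $u_j(\mu)=\langle\mu^j,x^j(\mu)\rangle$.

**Lemma 1.** *Let $\mu$ and $\tilde\mu$ differ only in row $j$. Under full sensing,*
$$\langle\mu^j,x^j(\tilde\mu)\rangle\le u_j(\mu).$$
*Under statistic sensing, the same holds if $\tilde\mu^j\le\mu^j$ entrywise.*

*Proof.* On instance $\mu$, let $j$ run her prescribed strategy on modified feedback. Under full sensing, she keeps $\eta$ and replaces $X^j_k$ by a fresh $\mathrm{Bernoulli}(\tilde\mu^j_k)$ variable. Under statistic sensing, she multiplies both $X^j_k$ and $r^j$ by the same fresh $\mathrm{Bernoulli}(\tilde\mu^j_k/\mu^j_k)$ variable. In both cases, the actions of all players have the same joint law as on $\tilde\mu$. Her limiting average reward is then $\langle\mu^j,x^j(\tilde\mu)\rangle$, and robustness gives the inequality. ∎

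### 4.1 Hardness of the full sensing setting

The next bounds are the counterparts of known bounds for truthful mechanisms (Dughmi and Ghosh, 2010; Filos-Ratsikas et al., 2014). The second shows that the separation does not depend on players whose means are all small.

**Theorem 3.** *Under full sensing, every robust algorithm has efficiency at most $1/M$. If the infimum is restricted to instances where every player's best mean is $1$, the efficiency is still at most $19/\lfloor\sqrt M\rfloor$.*

*Proof.* Let $\lambda\in(0,1)$. Let $v$ be a row with $v_1=1$ and distinct other entries in $(0,\lambda)$, and let every row of $\mu$ be $\lambda v$. Some player $j$ has $x^j_1(\mu)\le1/M$, hence $u_j(\mu)\le\lambda(1/M+\lambda)$. Replace her row by $v$ to obtain $\tilde\mu$. Lemma 1 gives $u_j(\tilde\mu)\le1/M+\lambda$. The total reward on $\tilde\mu$ is thus at most $1/M+M\lambda$, whereas $U^*(\tilde\mu)\ge1$. Let $\lambda\to0$.

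For the second claim, we may assume $m=\lfloor\sqrt M\rfloor\ge2$. Split the players into $m$ groups of size at least $m$. A player of group $g$ has mean $1$ on arm $K$. On arm $g$ she has mean $3/4$ if she is *high* and $1/m$ if she is *low*. Her other means are fixed distinct numbers in $(0,1/M)$. Make each player high independently with probability $1/m$.

On every such instance, the low players together earn at most $3$ per round. A high row is at most $m$ times the low row, entrywise. By Lemma 1, whatever the other rows are, a player therefore earns at most $m$ times as much when high as when low. Hence
$$\mathbb E[u_j\mathbb 1\{j\text{ high}\}]\le\tfrac{m}{m-1}\,\mathbb E[u_j\mathbb 1\{j\text{ low}\}],$$
and the expected total reward is at most $9$. Each group contains a high player with probability at least $1-1/e$, so $\mathbb E\,U^*\ge\frac34(1-1/e)m$. The ratio is at most $19/m$. ∎

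### 4.2 The optimal assignment remains out of reach

The following proof uses the two-agent example of Dughmi and Ghosh (2010, Theorem 3.3).

**Theorem 4.** *Under statistic sensing, every robust algorithm has efficiency at most $\sqrt2-1/2$.*

*Proof.* Let $\beta=\sqrt2-1$. Players $1$ and $2$ both have means $1$ and $\beta$ on arms $1$ and $2$. All other means are below a small $\lambda$. One of these two players, say player $1$, has $u_1(\mu)\le(1+\beta)/2+\lambda$.

Obtain $\tilde\mu\in\mathcal I$ by lowering $\mu^1_2$ below $\lambda$, and set $x=x^1_1(\tilde\mu)$. Lemma 1 gives $x\le(1+\beta)/2+\lambda$. On $\tilde\mu$, player $2$ earns at most $(1-x)+\beta x$ from the first two arms. The total reward is thus at most $1+\beta x+M\lambda$, while $U^*(\tilde\mu)\ge1+\beta$. As $\lambda\to0$, this bounds the efficiency by $\frac1{1+\beta}+\frac\beta2=\sqrt2-\frac12$. ∎

## 5. Conclusion

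For cooperative players, more feedback never hurts. For selfish players, making the collision indicator unavailable raises the best efficiency from at most $1/M$ to a constant.

The exact constant lies in $[1-1/e,\sqrt2-1/2]$, and we do not determine it. Our analysis covers a single deviator and Bernoulli rewards. Some restriction on the rewards is necessary, since statistic sensing coincides with full sensing when $X>0$ almost surely. We have not optimized the dependence on $K$ and $\delta$, and going beyond $1/2$ costs the additive term $n^M$. We also do not claim the $(\alpha,\varepsilon)$-stability of Boursier and Perchet (2020) for $\alpha>0$: a deviator's damage is bounded, but she need not pay for it.

## References

- S. Arroues-Paykin, E. Boursier, V. Perchet. Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514, 2026.
- I. Barnea, O. Schlisselberg, Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.
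- M. Ben-Or. Another advantage of free choice: completely asynchronous agreement protocols. *PODC*, 1983.
- I. Bistritz, A. Leshem. Distributed multi-player bandits: a Game of Thrones approach. *NeurIPS*, 2018.
- E. Boursier, E. Kaufmann, A. Mehrabian, V. Perchet. A practical algorithm for multiplayer bandits when arm means vary among players. *AISTATS*, 2020.
- E. Boursier, V. Perchet. Selfish robustness and equilibria in multi-player bandits. *COLT*, 2020.
- E. Boursier, V. Perchet. A survey on multi-player bandits. *JMLR* 25, 2024.
- N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.
- S. Dughmi, A. Ghosh. Truthful assignment without money. *EC*, 2010. arXiv:1001.0436.
- A. Filos-Ratsikas, S. Frederiksen, J. Zhang. Social welfare in one-sided matchings: random priority and beyond. *SAGT*, 2014.
- S. Gilbert, C. Newport, C. Zheng. Who are you? Secure identities in ad hoc networks. *DISC*, 2014.
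- J. Green, J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies* 53, 1986.
- D. Kim, Y.-C. Hu. A study on false channel condition reporting attacks in wireless networks. *SecureComm*, 2010.
- A. Leshem, E. Zehavi, Y. Yaffe. Multichannel opportunistic carrier sensing for stable channel access control in cognitive radio systems. *IEEE JSAC* 30, 2012.
- A. Magesh, V. Veeravalli. Heterogeneous multi-player multi-armed bandits robust to adversarial attacks. arXiv:2501.17882, 2025.
- S. Mahesh, A. Rangi, H. Xu, L. Tran-Thanh. Multi-player bandits robust to adversarial collisions. arXiv:2211.07817, 2022.
- J. Newsome, E. Shi, D. Song, A. Perrig. The Sybil attack in sensor networks: analysis and defenses. *IPSN*, 2004.
- J. Rosenski, O. Shamir, L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.
- Z. G. Tang, X. Wu, Y. Zhang. A simple $1-1/e$ approximation for oblivious bipartite matching. arXiv:2002.06037, 2020.
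- R. Xu, H. Wang, X. Zhang, B. Li, P. Cui. Competing for shareable arms in multi-player multi-armed bandits. *ICML*, 2023.

## Appendix A. Complete description of Certified-Greedy

Set
$$\ell=\lceil\log(6K^5T/\delta)\rceil,\qquad L=\lceil(2M/\delta)\log(8000M^2)\rceil.$$
Each player uses her own estimate in place of $M$. All protocols have a fixed length: loops are padded to their maximal size, and unused rounds are spent on arm $1$. If a player obtains no rank, or her list ever has more than $M$ entries or omits her own entry, she pulls arm $1$ until the end.

**Protocol 1: `Initialize`.** This adapts the initializations of Rosenski et al. (2016) and Boursier and Perchet (2020).

1. Pull uniformly in $[K]$ for $t_1=256K^4\ell/\delta^2$ rounds. Let $\hat\mu_k$ be $K/t_1$ times the number of pulls of $k$ with $X=1$. Let $\hat r_k$ be $K/t_1$ times the number of successes on $k$.
2. Estimate $M$ by the $m\in\{3,\dots,K\}$ for which $K(1-1/K)^{m-1}$ is closest to $\sum_k\hat r_k/\hat\mu_k$, with $0/0=0$.
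3. Set $\nu_k=\min(\delta\lfloor\hat\mu_k/\delta\rfloor,1-\delta)$. The report is written with $Kb$ bits.
4. For $M\ell/\delta$ rounds, pull uniformly in $[M]$ until the first success, then stay on that arm. This arm is the rank.

**Protocol 2: `Poll`(bit).** There are $M$ windows of $L$ rounds. In window $i$:

- The player of rank $i$ pulls uniformly in $[M]\setminus\{i\}$.
- A player of rank $j\ne i$ pulls $j$ if her bit is $1$, and $i$ otherwise.

The player of rank $i$ returns a *count*: her own bit, plus the number of arms of $[M]\setminus\{i\}$ on which she had no success in window $i$.

**Protocol 3: `WeakAgree`(bit).** Repeat the following $40$ times, then return the current bit. Each iteration starts with every player *sure*.

1. Run `Poll` on the current bits. Become *unsure* if the bit is $0$ and the count is at least $2$, or if the bit is $1$ and the count is at most $M-2$.
2. Pull arm $1+\text{bit}$ for $L$ rounds. Become unsure upon a success.
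3. Run `Poll` on fresh fair coins. If unsure, replace the bit by $\mathbb 1\{\text{count}>M/2\}$.

**Protocol 4: `Agree`(bit).** Identify bits with signs. Start from $z=\pm(24\ell+\frac12)$ according to the input. Repeat the following $96\ell$ times, then return $\mathrm{sign}(z)$.

1. Let $\sigma\in\{\pm1\}$ be the output of `WeakAgree`$(\mathrm{sign}(z))$.
2. Add $\sigma$ to $z$ if $\sigma=\mathrm{sign}(z)$. Otherwise add $2\sigma$.

**Protocol 5: `Broadcast`.** A *prefix* is a rank followed by some bits. A player *owns* the prefixes of her word. The list initially contains the $M$ ranks, each followed by the empty string. Repeat $Kb$ times:

1. The *candidates* are the one-bit extensions of the entries of the list.
2. For each pair of candidates $u<u'$, use $6K\ell/\delta$ rounds. The owner of $u$ pulls arm $1$ and the owner of $u'$ pulls arm $2$. Every other player pulls uniformly in $[K]$. She *rejects* $u$ if she succeeds on arm $1$, and rejects $u'$ if she succeeds on arm $2$.
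3. For each candidate, run `Agree` with input $1$ if and only if it was not rejected. The new list consists of the candidates with output $1$.

**Protocol 6: `Certify`.** If the list has fewer than $M$ words, it is kept unchanged. Otherwise, run one test for each arm $k$ and each ordered triple of distinct words. The owners of these words are the prover, the verifier and the witness.

Let $a<a'$ be the first two arms other than $k$, and let $\nu$ be the report in the prover's word. The test consists of $m=32\ell/\delta^4$ *trials* of two rounds each.

- The witness always pulls $a$. Players with no role always pull $a'$.
- The verifier draws fresh fair bits $\xi$ and $\xi'$ for the two rounds. In each round she pulls $k$ if the bit is $1$, and $a$ otherwise.
- The prover pulls $k$ in the first round. In the second round, she pulls $k$ if she has just observed $X=1$ and $r=0$, and $a'$ otherwise.

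Let $X'$ and $\eta'$ be the verifier's statistic and collision indicator in the second round. She observes $X'\eta'$, so she can compute
$$Z=\xi'X'\big(2(2\xi-1)\eta'-\nu_k+3\delta\big).$$
The test *passes* if the sum of $Z$ over all trials is nonnegative, or if the verifier ever succeeds on $a$.

Each player approves her own word. She approves another word if, for every arm $k$, at least one test of that word on $k$ passed with her as verifier. Finally, `Agree` is run on the approvals of each word, and the words with output $0$ are deleted.

## Appendix B. Proof of Proposition 1

In this appendix all means are at least $\delta$, and the strategy of $d$ is arbitrary. Each lemma holds conditionally on any history in which the earlier steps of Algorithm 1 have succeeded.

**Lemma 2.** *Fix a cooperative player, an arm $a$ and a window of rounds. Suppose that whenever $d$ does not pull $a$, this player succeeds on $a$ with probability at least $p$, given the past and the action of $d$. Then the probability that $d$ avoids $a$ in at least $h$ rounds while the player never succeeds on $a$ is at most $e^{-ph}$.*

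*Proof.* Condition successively on the first $\lceil h\rceil$ rounds in which $d$ avoids $a$. Each is unsuccessful with conditional probability at most $1-p$. ∎

### B.1 Initialization

**Lemma 3.** *With probability at least $1-5K^2e^{-\ell}$, all cooperative players find $M$, obtain distinct ranks in $[M]$, and have reports satisfying $\mu^j_k-2\delta\le\nu^j_k\le\mu^j_k+\delta$.*

*Proof.* Let $q_k$ be the fraction of the first $t_1$ rounds that $d$ spends on $k$. Set $\gamma=(1-1/K)^{M-2}$ and $\zeta=\delta/(16K)$. For a cooperative player $j$, the Azuma–Hoeffding inequality shows that each of the bounds
$$|\hat\mu_k-\mu^j_k|\le\zeta,\qquad|\hat r_k-\mu^j_k\gamma(1-q_k)|\le\zeta$$
fails with probability at most $2e^{-2t_1\zeta^2/K^2}=2e^{-2\ell}$.

Assume that all these bounds hold. The claim on the reports follows. Moreover,
$$\big|\hat r_k/\hat\mu_k-\gamma(1-q_k)\big|\le\frac{2\zeta}{\delta-\zeta}=\frac2{16K-1}.$$
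Since $\sum_k\gamma(1-q_k)=K(1-1/K)^{M-1}$, the sum $\sum_k\hat r_k/\hat\mu_k$ is within $\frac{2K}{16K-1}<\frac1{2e}$ of this value. The values for different $m\le K$ are at least $1/e$ apart, so $M$ is identified.

In each round of step 4, some arm of $[M]$ is pulled by none of the other $M-1$ players. An unranked player thus succeeds with probability at least $\delta/M$, and she remains unranked with probability at most $e^{-\ell}$. Ranks are distinct because ranked players stay on their arms. A union bound concludes. ∎

### B.2 Consensus

A run of `WeakAgree` or `Agree` is *correct* if all cooperative players return the same bit, and this bit is the input of one of them.

**Lemma 4.** *`WeakAgree` is correct with probability at least $31/32$.*

*Proof.* Consider a poll in which $N$ cooperative players have bit $1$. In the window of a cooperative player, the arms of the other cooperative players with bit $1$ are always counted. The remaining arms she visits are free of other cooperative players. The deviator spends more than $L/2$ rounds on at most one of them. By Lemma 2 with $p=\delta/M$, all cooperative counts lie in $\{N,N+1\}$, except with probability $M^2e^{-\delta L/(2M)}$.

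Next consider step 2 when $M=3$ and the two cooperative players have different bits. The deviator avoids one of the arms $1,2$ in at least $L/2$ rounds. So one of the two players succeeds, except with probability $2e^{-\delta L/2}$.

Over $40$ iterations, these exceptions have total probability at most $120M^2e^{-\delta L/(2M)}\le0.015$. We now describe an iteration without exceptions. Let $N$ be the number of cooperative players whose current bit is $1$.

If $N\in\{0,M-1\}$, nobody becomes unsure in step 1. Nobody does in step 2 either, since at least two cooperative players share the arm. Unanimity is therefore preserved.

Otherwise, there is a bit $v$ such that every cooperative player holding $1-v$ is unsure after step 2:

- If $N\ge2$, all holders of $0$ are unsure. Take $v=1$.
- If $N=1$ and $M\ge4$, the holder of $1$ has a count of at most $2\le M-2$. Take $v=0$.
- If $N=1$ and $M=3$, one of the two players succeeds in step 2. Take for $v$ the bit of the other.

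The bit $v$ is determined before the coins of step 3 are drawn. Let $N'\sim\mathrm{Bin}(M-1,\frac12)$ be the number of cooperative coins equal to $1$. All unsure players adopt $1$ if $N'>M/2$, and all adopt $0$ if $N'+1\le M/2$.

For odd $M$, each of these two events has probability at least $1/4$. For even $M$, the second has probability $1/2$, and the first has probability $\frac12-\mathbb P(N'=M/2)\ge\frac18$. So with conditional probability at least $1/8$, the coins make every cooperative player hold $v$.

The total failure probability is at most $0.015+(7/8)^{40}<1/32$. ∎

**Lemma 5.** *`Agree` is correct with probability at least $1-e^{-\ell}$.*

*Proof.* The number of incorrect runs of `WeakAgree` is stochastically dominated by $\mathrm{Bin}(96\ell,1/32)$. By the Chernoff bound, it is at most $6\ell$ with probability at least $1-e^{-\ell}$. Assume this.

Let $J$ be the smallest interval containing the counters $z$ of the cooperative players. Let $S$ be its length and $D$ its distance to $0$. The counters stay in $\mathbb Z+\frac12$. There are three kinds of runs.

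- In a correct run with equal signs, $S$ is unchanged and $D$ increases by $1$.
- In a correct run with mixed signs, the update is nondecreasing in $z$, and $S$ decreases by $1$. Since $D$ was $0$, it does not decrease.
- In an incorrect run, $S$ increases by at most $4$ and $D$ decreases by at most $2$.

Initially $S\le48\ell+1$, so there are at most $72\ell+1$ runs of the second kind. There are thus at least $18\ell-1$ runs of the first kind. At the end, $D\ge18\ell-1-12\ell>0$, so the outputs agree.

If the inputs agree, $D$ starts at $24\ell+\frac12$ and always exceeds $12\ell$. The common sign then never changes. ∎

### B.3 Broadcast

Call a prefix or a word *foreign* if no cooperative player owns it.

**Lemma 6.** *With probability at least $1-Kb(4M^3+2M)e^{-\ell}$, all cooperative players end `Broadcast` with the same list. It contains all their words and at most one foreign word.*

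*Proof.* We show that the same statement holds for prefixes after every stage. It holds initially, since the $M-1$ cooperative ranks are distinct. Suppose it holds at the start of a stage. The candidates are then common, there are at most $2M$ of them, and they include all cooperative prefixes.

A cooperative prefix is never rejected, because its owner occupies the corresponding arm throughout each of its tests.

Now let $u$ and $u'$ both be foreign. During their test, all cooperative players pull uniformly. The deviator avoids one of the arms $1,2$ in at least $3K\ell/\delta$ rounds. In each such round, a given cooperative player succeeds on that arm with probability at least
$$\frac\delta K(1-1/K)^{M-2}\ge\frac\delta{eK}.$$
Apply Lemma 2 to both arms and all players. Except with probability $2Me^{-\ell}$, one of $u,u'$ is rejected by *every* cooperative player.

There are at most $2M^2$ pairs and $2M$ calls to `Agree`. If none of them fails, the new list is common and contains all cooperative prefixes. It cannot contain two foreign prefixes, since one of the two had unanimous input $0$. ∎

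### B.4 Certification

**Lemma 7.** *With probability at least $1-(2M^3K+M)e^{-\ell}$, the list remains common after `Certify` and no cooperative word is deleted. Moreover, a foreign word is deleted if $\nu_k>\mu^d_k+4\delta$ for some $k$.*

*Proof.* A list with $M-1$ words has no foreign word, and there is nothing to prove. Assume it has $M$ words, so that exactly one is foreign.

Consider a test on arm $k$ with a cooperative verifier $i$. In a given trial, let $A$ indicate that some player other than $i$ pulls $k$ in the second round. Then $\eta'=A$ when $\xi'=1$. The bit $\xi'$ and the second-round statistic $X^i_k$ are independent of $(\xi,A)$. Conditionally on the past before the trial, we get
$$\mathbb E Z=\frac{\mu^i_k}2\Big(\mathbb P(A=1\mid\xi=1)-\mathbb P(A=1\mid\xi=0)-\nu_k+3\delta\Big).\tag{1}$$
The variable $Z$ lies in a fixed interval of length $4$. For a sum of $m$ such variables, Azuma–Hoeffding bounds the probability of a one-sided deviation of $m\delta^2/2$ by $e^{-m\delta^4/32}=e^{-\ell}$.

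*Overstatements are rejected.* Suppose the prover's word is foreign and $\nu_k>\mu^d_k+4\delta$. The witness is cooperative and never leaves $a$, so the verifier never succeeds on $a$. Only $d$ can make $A=1$.

Consider the feedback of $d$ in the first round of a trial.

- On arm $a$, she collides whatever $\xi$ is.
- On an arm outside $\{k,a\}$, she never meets the verifier.
- On arm $k$ with $X^d_k=0$, she observes $(0,0)$.

Fix the past, her private randomness and her first-round statistics. Her second action is then the same for both values of $\xi$, unless $X^d_k=1$. The difference of probabilities in (1) is therefore at most $\mu^d_k$, which gives $\mathbb EZ\le-\delta^2/2$.

The test thus passes with probability at most $e^{-\ell}$. If all such tests fail, no cooperative player approves the foreign word.

*Cooperative words are approved.* Let the prover $j$ be cooperative, and consider the test in which the witness's word is the foreign one. No cooperative player other than the verifier pulls $a$. Apply Lemma 2 with $p=\delta/2$. Except with probability $e^{-\ell}$, either the verifier succeeds on $a$, in which case the test passes, or $d$ avoids $a$ in fewer than $2\ell/\delta$ rounds.

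For each trial, let $Z^\circ$ be the value that $Z$ would take if $d$ stayed on $a$ in both rounds. In that case $A=\xi X^j_k$, where $X^j_k$ is the prover's first-round statistic. The variables $Z^\circ$ are i.i.d. By (1) and $\nu_k\le\mu^j_k+\delta$, their mean is
$$\tfrac12\mu^i_k(\mu^j_k-\nu_k+3\delta)\ge\delta^2 .$$
Except with probability $e^{-\ell}$, their sum is at least $m\delta^2/2=16\ell/\delta^2$.

We have $Z=Z^\circ$ in trials where $d$ stays on $a$, and $|Z-Z^\circ|\le2$ in the others. So if $d$ avoids $a$ in fewer than $2\ell/\delta$ rounds, then
$$\sum Z\ge16\ell/\delta^2-4\ell/\delta>0,$$
and the test passes again.

There are at most $M^3K$ tests and $M$ calls to `Agree`. A union bound and Lemma 5 conclude. ∎

**Proof of Proposition 1.** Since $K\ge3$ and $2\le b\le1/\delta$, the failure probabilities in Lemmas 3, 6 and 7 sum to at most $6K^4be^{-\ell}\le\frac1{KT}$. Outside these failures, the three claims hold.

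One call to `Agree` lasts $\mathcal O(\ell M^2\log(M)/\delta)$ rounds. Steps 1, 2 and 3 therefore last $\mathcal O(K^4\ell/\delta^2)$, $\mathcal O(K^4\log(K)\,b\ell/\delta)$ and $\mathcal O(K^4\ell/\delta^4)$ rounds respectively. This gives the bound on $T_0$. ∎

## Appendix C. Efficiency and selfish robustness

### C.1 Two properties of the greedy assignments

The first lemma is a discrete version of Theorem 1.1 of Tang et al. (2020). We include a proof, which follows their use of the primal-dual method of Devanur et al. (2013).

**Lemma 8.** *Let $\nu$ be a nonnegative matrix with $K$ columns and at most $K$ rows. If the levels $y_j$ are independent and uniform in $[n]$, then*
$$\mathbb E\sum_j\nu^j_{G_y(\nu)_j}\ge c_nU^*(\nu).$$

*Proof.* When a pair $(j,k)$ is selected, give arm $k$ the price $p_k=c_{y_j}\nu^j_k$ and give player $j$ the gain $g_j=(1-c_{y_j})\nu^j_k$. Unselected arms have price $0$. The value of the assignment is $\sum_jg_j+\sum_kp_k$. It suffices to show that $\mathbb E[g_j+p_k]\ge c_n\nu^j_k$ for every pair, and then to sum over an optimal assignment.

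Fix $(j,k)$ and the levels of the other players, and write $w=\nu^j_k$. Let $\tau$ be the price of $k$ when the scan is run without $j$.

First, $p_k\ge\tau$ for every $y_j$. To see this, run the scans with and without $j$ in parallel. We claim that at every step:

- every arm that is free with $j$ is also free without $j$;
- every player that is free without $j$ is also free with $j$.

Pairs involving $j$, and pairs treated identically by both scans, preserve these properties. If a pair is selected only without $j$, its player is free in both scans, so its arm is already taken with $j$. If a pair of another player is selected only with $j$, its arm is free in both scans, so its player is already taken without $j$. The properties are preserved in both cases. Arm $k$ is therefore taken no later with $j$ than without her, and so $p_k\ge\tau$.

Second, suppose $c_{y_j}w>\tau$. If $j$ is still free when $(j,k)$ is scanned, the two scans have coincided so far, so $k$ is free and she takes it. Otherwise she has already taken an arm of value at least $w$. In both cases $g_j\ge(1-c_{y_j})w$.

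Let $i\in\{0,\dots,n\}$ be the largest index with $c_iw\le\tau$. Since $(1-c_h)/n=c_h-c_{h-1}$, averaging over $y_j$ gives
$$\mathbb E[g_j+p_k]\ge c_iw+\frac wn\sum_{h>i}(1-c_h)=c_nw.\qquad∎$$

The next lemma covers a deviator who misreports and then pulls any arm she likes. It is the reason why no punishment is needed.

**Lemma 9.** *Let $y$ be unambiguous. Let $\nu$ have one row for each player $j\ne d$, with $\mu^j-2\delta\le\nu^j\le\mu^j+\delta$. Let row $d$ either be absent or satisfy $\nu^d\le\mu^d+4\delta$.*

*Then $G_y(\nu)$ gives to cooperative players all the arms that $d$ strictly prefers to $G_y(\mu)_d$. If row $d$ is present and satisfies the same bounds as the others, then $G_y(\nu)=G_y(\mu)$.*

*Proof.* Let $e_1,\dots,e_h$ be the pairs selected by $G_y(\mu)$ before the pair of $d$. Their arms include every arm that $d$ strictly prefers to her own.

Suppose that $G_y(\nu)$ has first selected $e_1,\dots,e_{i-1}$, for some $i\le h$. The true score of $e_i$ exceeds that of every other available pair by more than $6\delta$. Passing to the reports lowers the score of $e_i$ by at most $2\delta$ and raises any other score by at most $4\delta$. So $e_i$ is selected next.

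This proves the first claim. In the second case, the same induction continues through all $M$ pairs. ∎

### C.2 Proof of Theorem 1

We may assume $T>T_0$, since the claims are trivial otherwise. Let $Q=\lfloor(T-T_0)/n^M\rfloor$ be the number of complete cycles, and set
$$V_j=Q\sum_{y\text{ unambiguous}}\mu^j_{G_y(\mu)_j}.$$

**Reward of a deviator.** Let $\mathcal E_d$ be the event of Proposition 1, which is determined by the first $T_0$ rounds. On this event, associate each cooperative player with the position of her word in the list, and $d$ with the remaining index of $[M]$. The deviator may influence this bijection. However, it is fixed after round $T_0$, so each complete cycle gives the players every level vector exactly once.

By Lemma 9, her expected reward in a round with unambiguous $y$ is at most $\mu^d_{G_y(\mu)_d}$, whichever arm she pulls. In any other round it is at most $1$. The complement of $\mathcal E_d$ contributes at most $1$ in total. Hence, for every strategy $s'$,
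$$\mathrm{Rew}^d_T(s',s_{-d})\le V_d+T_0+n^M+\theta(\mu)T+1.\tag{2}$$

**Reward without deviation.** If everybody follows the algorithm, Proposition 1 applies to every choice of $d$. All the events $\mathcal E_d$ hold together with probability at least $1-1/T$. Since $M\ge3$, any two players are both cooperative for some choice of $d$. All players then share the list of their $M$ words.

By Lemma 9, they play $G_y(\mu)$ whenever $y$ is unambiguous. Since $V_j\le T$,
$$\mathrm{Rew}^j_T(s)\ge V_j-1.\tag{3}$$

Inequalities (2) and (3) prove the first point. We also have $V_j\ge T\bar u_j(\mu)-T_0-n^M-\theta(\mu)T$, and Lemma 8 gives $\sum_j\bar u_j(\mu)\ge c_nU^*(\mu)$. With (3), this proves the second point.

**Arbitrary jamming.** On $\mathcal E_d$, the matrix $\nu$ of listed reports satisfies $U^*(\nu)\ge U^*(\mu)-1-2M\delta$. By Lemma 8, its average assigned value over a cycle is at least $c_nU^*(\mu)-1-2M\delta$.

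Removing the foreign word costs at most $1$ per round. Replacing reports by true means costs at most $M\delta$. The cooperative players pull distinct arms, so a collision with $d$ costs at most $1$ more. Summing over the complete cycles and accounting for the complement of $\mathcal E_d$ gives the third point. ∎

### C.3 Proof of Theorem 2

We may assume $f(T)\le\log T$. Let $n$ be the largest positive integer with $n^{K+21}\le f(T)$, or $n=1$ if there is none. Let $\delta$ be the largest power of $2$ not exceeding $n^{-5}/4$. Then $n\to\infty$ and, for fixed $K$,
$$T_0+n^M=\mathcal O(f(T)\log T).$$
We will use that $c_1=\frac1{n+1}$ and that $c_i-c_{i-1}\ge\frac1{en}$ for all $i\in[n]$.

**Every instance.** Fix $\mu\in\mathcal I$. For $T$ large enough, all means exceed $12en\delta$, so Theorem 1 applies. Also, for $T$ large enough, any two entries of a row differ by more than $6(n+1)\delta$.

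Two pairs in the same row then never make $y$ ambiguous. Consider pairs $(i,k)$ and $(j,k')$ with $i\ne j$. The possible scores of $(i,k)$ are more than $12\delta$ apart. So for each $y_j$, at most one value of $y_i$ brings the two scores within $6\delta$ of each other. Therefore
$$\theta(\mu)\le(MK)^2/n\to0.$$
This gives $\varepsilon=o(T)$, so the algorithm is robust. Since $c_n\to1-1/e$, its efficiency is at least $1-1/e$.

**Almost every instance.** Fix two distinct pairs and their two multipliers. The set of $\mu\in[0,1]^{M\times K}$ for which the two scores are within $6\delta$ has Lebesgue measure at most $12\delta(n+1)$. For a given $n$, the set $\{\theta>0\}$ thus has measure at most
$$12(MK)^2n^2(n+1)\delta\le6(MK)^2/n^2 .$$
These bounds are summable in $n$. By the Borel–Cantelli lemma, almost every $\mu$ has $\theta(\mu)=0$ for all large $n$. For such $\mu$ and all large $T$,
$$\varepsilon=T_0+n^M+2=\mathcal O(f(T)\log T).\qquad∎$$
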